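# Laplace Approximation in Generalized Penalized Spline Smoothing and the Jumps of the Regression Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

For non-normal responses, the smoothing parameter of a penalized spline is commonly chosen by maximizing a Laplace approximation to the marginal likelihood. We ask for which regression curves the approximation is correct at the smoothing parameter it selects. We treat logistic and Poisson regression with a uniform random design, a bounded non-constant curve $\eta$, splines of any degree, and between $n^{1/2+\gamma}$ and $o(n/\log n)$ equidistant knots, where $\gamma>0$. The total variation distance between the posterior and its Laplace approximation tends to zero if and only if $\int\{\eta(x+t)-\eta(x)\}^2dx=o(t)$. For curves of bounded variation, the approximations to the posterior and to the marginal likelihood are both asymptotically exact if and only if the curve has no jump. With jumps, both errors converge to positive constants, which we express through a sum over the jumps.

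## 1 Introduction

Penalized splines (Eilers & Marx, 1996) are usually fitted through their representation as a mixed model. For a generalized response model

$$\mathrm E(y|x)=b'\{\eta(x)\}, \tag{1.1}$$

this requires a Laplace approximation, which is used twice. It supplies the criterion that selects the smoothing parameter. At the selected value it then supplies the reported likelihood and the normal posterior (Wood, 2011).

Kauermann, Krivobokova & Fahrmeir (2009) justify the approximation for a smooth curve and splines of degree $q\ge1$ with about $n^{1/(2q+3)}$ knots. They postulate an order for the prior variance, and argue in their Section 3.3 that the maximum likelihood estimate is compatible with it. In applications, however, the basis is generous and the complexity of the fit is left to the approximate likelihood. The approximation thus chooses the point at which it has to be accurate. For which curves $\eta$ does it succeed?

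Two lines of work bear on this question. The first concerns a given integral. After the formal expansions of Shun & McCullagh (1995) and Ogden (2021), Katsevich (2023, 2024) showed that $d^2/n\to0$ is in general the sharp condition in dimension $d$. Spokoiny (2023) and Katsevich & Spokoiny (2025) give upper bounds in terms of an effective dimension. Katsevich & Katsevich (2026) expand the logarithm of the integral when $d^{r+1}/n^r\to0$ for some $r$. In these results the prior is given in advance.

The second line concerns the selected smoothing parameter. Its order is studied for Gaussian models by Krivobokova (2013), Szabó, van der Vaart & van Zanten (2013) and Serra & Krivobokova (2017), and for exact marginal likelihoods in general models by Rousseau & Szabó (2017). Wood, Pya & Säfken (2016) discuss consistency under Laplace based selection for smooth curves. For noiseless interpolation with a Brownian prior, Naslidnyk, Kanagawa, Karvonen & Mahsereci (2023) relate scale estimates to quadratic variation.

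Together these results suggest a threshold at smoothness $1/2$. They do not say what happens at the threshold, which is where a piecewise smooth curve with a jump lies. We show, for logistic and Poisson regression with a bounded curve and a generous basis, that the exact condition for the posterior is

$$\Omega(t):=\sup_{0<s\le t}\int_0^{1-s}\{\eta(x+s)-\eta(x)\}^2dx=o(t),\qquad t\to0. \tag{1.2}$$

This says that $\eta$ has zero quadratic variation, and it does not involve the degree of the spline. For curves that possess a quadratic variation, including all curves of bounded variation, we also find the limits of both errors. To our knowledge, neither the characterization nor the limits have appeared before.

Section 2 sets up the model and bounds the fit. Section 3 expands the Laplace error uniformly in the smoothing parameter and gives the characterization. Section 4 computes the limiting error, and Section 5 concludes. Proofs are collected in the Appendix.

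## 2 Generalized P-Splines for Bounded Curves

Let $y$ given $x$ have density proportional to $\exp[y\eta(x)-b\{\eta(x)\}]$. Here $b(t)=\log(1+e^t)$ for binary responses and $b(t)=e^t$ for counts. Fix $q\ge0$, put $m=q+1$, and consider splines

$$f(x)=\sum_{r=0}^q\beta_r\frac{x^r}{r!}+\sum_{j=1}^{k-1}u_j\frac{(x-j/k)_+^q}{q!}.$$

With $\theta=(\beta^T,u^T)^T$, the penalized log likelihood is

$$l_p(\theta,\lambda)=l(f)-\frac\lambda2u^Tu,\qquad l(f)=\sum_{i=1}^n\big[y_if(x_i)-b\{f(x_i)\}\big]. \tag{2.3}$$

Its maximizer is $\hat\theta$, and the fitted curve is $\hat\eta=\hat\eta_\lambda$. We express $\lambda$ through a bandwidth $h$, and define $a$ and $d$, by

$$\lambda=nkh^{2m},\qquad a=kh,\qquad d=\min\{k,\max(1,1/h)\}. \tag{2.4}$$

Let $B(x)$ be the row vector of the $p=k+q$ equidistant B-splines, which sum to one, and write $f=f_\omega=B\omega$. Then $u=k^q\mathbf D\omega$, where $\mathbf D$ takes differences of order $m$. The negative Hessian of (2.3) in $\omega$ at the maximizer is $(n/k)\mathbf H$, where

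$$\mathbf H=\mathbf G+a^{2m}\mathbf D^T\mathbf D,\qquad \mathbf G=\frac kn\sum_ib''\{\hat\eta(x_i)\}B(x_i)^TB(x_i). \tag{2.5}$$

The associated covariance function and degrees of freedom are

$$V(x,x')=\frac knB(x)\mathbf H^{-1}B(x')^T,\qquad df=\mathrm{tr}(\mathbf H^{-1}\mathbf G).$$

We use the following assumptions.

**(A1)** The pairs $(x_i,y_i)$ are independent and $x_i$ is uniform on $[0,1]$. The curve $\eta$ is fixed, measurable, bounded and not almost everywhere constant.

**(A2)** The number of knots is deterministic, with $k\to\infty$ and $k\log n/n\to0$.

No smoothness is assumed, so the fit need not be uniformly close to $\eta$. It does stay bounded.

**Theorem 1** Under (A1) and (A2) there are $c,C>0$ such that, with probability tending to one, the fit exists for all $\lambda\ge0$ and satisfies

$$|\hat\eta_\lambda(x)|\le C,\qquad |V(x,x')|\le C\frac dn e^{-cd|x-x'|},\qquad cd\le df\le Cd \tag{2.6}$$

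for all $\lambda$, $x$ and $x'$.

**Remarks**

1. The first bound is a nonlinear counterpart of the uniform boundedness of least squares spline projections (de Boor, 1976). It keeps the working weights away from zero and infinity, also next to a jump.

## 3 Mixed Model Formulation

### 3.1 Laplace Approximation

Let $u\sim N(0,\lambda^{-1}\mathbf I)$ and give $\beta$ a flat prior, as in Section 4 of Kauermann et al. (2009). Up to a constant, the marginal (restricted) likelihood and its Laplace approximation are

$$L(\lambda)=\lambda^{\frac{k-1}2}\int e^{l_p(\theta,\lambda)}d\theta,\qquad \tilde L(\lambda)=\lambda^{\frac{k-1}2}(2\pi)^{\frac p2}|\mathbf F|^{-\frac12}e^{l_p(\hat\theta,\lambda)}, \tag{3.7}$$

where $\mathbf F$ is the negative Hessian of $l_p$ at $\hat\theta$. Let $\Pi_\lambda$ be the posterior of $\theta$ given $\lambda$, and let $N_\lambda=N(\hat\theta,\mathbf F^{-1})$. The two errors of interest are

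$$\Delta(\lambda)=\log L(\lambda)-\log\tilde L(\lambda),\qquad T(\lambda)=\sup_A|\Pi_\lambda(A)-N_\lambda(A)|.$$

Write $V_{ij}=V(x_i,x_j)$ and $\hat b_{ri}=b^{(r)}\{\hat\eta(x_i)\}$, and set

$$v=\sum_{i,j}\hat b_{3i}\hat b_{3j}\Big(\frac14V_{ii}V_{ij}V_{jj}+\frac16V_{ij}^3\Big),\qquad \varepsilon_0=\frac v2-\frac18\sum_i\hat b_{4i}V_{ii}^2. \tag{3.8}$$

Thus $\varepsilon_0$ is the classical first correction term.

The limits involve the equivalent kernel $K$ with Fourier transform $1/(1+\xi^{2m})$, see Silverman (1984) and Li & Ruppert (2008). Let

$$\kappa=K(0)=\frac1{2m\sin\{\pi/(2m)\}},\qquad\kappa_3=\int K^3.$$

With $w=b''(\eta)$ and $b_r=b^{(r)}(\eta)$ define

$$\begin{aligned}
A_0&=\kappa\int_0^1w^{1/(2m)},\\
A_1&=\int_0^1w^{1/m-3}\Big\{\frac{\kappa^2}8(b_3^2-wb_4)+\frac{\kappa_3}{12}b_3^2\Big\},\\
A_2&=\Big(\frac{\kappa^2}4+\frac{\kappa_3}6\Big)\int_0^1w^{1/m-3}b_3^2 .
\end{aligned}$$

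All three constants are positive. Indeed, $\kappa_3>0$ because $K$ has a positive Fourier transform, while $b_3^2-wb_4$ equals $2w^3$ for binary responses and $0$ for counts.

**Theorem 2** Assume (A1) and (A2).

(a) Uniformly in $\lambda>0$, with $\Phi$ the standard normal distribution function,

$$\Delta=\varepsilon_0+o_p(1+d^2/n),\qquad T=2\Phi(\sqrt v/2)-1+o_p(1).$$

(b) With probability tending to one, $|\varepsilon_0|+v\le Cd^2/n$ for all $\lambda$, and $v\ge cd^2/n$ whenever $d\ge n^{1/4}$.

(c) For any $\delta_n\to0$, uniformly over $n^{1/4}\le d\le\delta_nk$ and in probability,

$$h\,df\to A_0,\qquad nh^2\varepsilon_0\to A_1,\qquad nh^2v\to A_2.$$

**Remarks**

2. If $k=o(\sqrt n)$, both errors vanish for all $\lambda$ simultaneously. For the integral (3.7), this includes the case $q=0$, $k\sim Cn^{1/3}$, which is excluded in Remark 3 of Kauermann et al. (2009).

3. The order $d^2/n$ is the one expected from the work cited in the Introduction. What we need in addition are the lower bound, the constants, and uniformity in $\lambda$ without smoothness of $\eta$.

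### 3.2 Maximum Likelihood Estimation

Let $\hat\lambda>0$ be any statistic with

$$\log\tilde L(\hat\lambda)\ge\sup_{\lambda>0}\log\tilde L(\lambda)-1. \tag{3.9}$$

The tolerance ensures that $\hat\lambda$ exists. We write $\hat h$ and $\hat d$ for the corresponding values in (2.4). By Remark 2, the question of the Introduction only arises for a generous basis.

**(A3)** For some $\gamma>0$ we have $k\ge n^{1/2+\gamma}$ for all large $n$.

**Theorem 3** Under (A1) to (A3) the following are equivalent:

(i) $\Omega(t)=o(t)$ as $t\to0$;

(ii) $df(\hat\lambda)=o_p(\sqrt n)$;

(iii) $T(\hat\lambda)\to0$ in probability.

They imply

(iv) $\Delta(\hat\lambda)\to0$ in probability.

Conversely, (iv) implies (i) provided that $n\Omega(1/k)=o(k)$. The same statements hold if $L$ replaces $\tilde L$ in (3.9).

**Remarks**

4. Condition (i) holds for Hölder curves of any exponent above $1/2$. The proviso for (iv) says that the number of knots does not limit the fit. It is automatic when $\Omega(t)=O(t)$.

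5. Let $\eta$ have bounded variation, and continue it by constants outside $[0,1]$. Then
$$\frac1t\int\{\eta(x+t)-\eta(x)\}^2dx=\iint\Big(1-\frac{|x-x'|}t\Big)_+d\eta(x)\,d\eta(x').$$
By dominated convergence this tends to the sum of the squared jumps, an observation going back to Wiener (1924). Hence each of (i) to (iv) holds exactly when $\eta$ has no jump. Kinks, cusps and the Cantor function do no harm.

## 4 Curves with Jumps

### 4.1 The Limiting Error

We now quantify the failure, using quadratic variation in the sense of Russo & Vallois (1995).

**(A4)** The curve $\eta$ has one-sided limits everywhere and is continued by $\eta(0+)$ and $\eta(1-)$ outside $[0,1]$. As $t\downarrow0$, the measures $t^{-1}\{\eta(x+t)-\eta(x)\}^2dx$ converge weakly to a finite measure
$$[\eta]=[\eta]^c+\sum_x\{\eta(x+)-\eta(x-)\}^2\delta_x,$$
where $[\eta]^c$ has no atoms.

Curves of bounded variation satisfy (A4) with $[\eta]^c=0$, by Remark 5.

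Let $\mathrm{KL}(\alpha,t)=b(t)-b(\alpha)-b'(\alpha)(t-\alpha)$ be the Kullback–Leibler divergence. The cost of fitting a jump from $\alpha$ to $\alpha'$ is

$$\Theta(\alpha,\alpha')=\inf_g\Big\{\int_{-\infty}^0\mathrm{KL}(\alpha,g)+\int_0^\infty\mathrm{KL}(\alpha',g)+\frac12\int_{\mathbb R}(g^{(m)})^2\Big\}. \tag{4.10}$$

For bounded arguments it is of exact order $(\alpha-\alpha')^2$. A smoothed step gives the upper bound, and Sobolev's inequality on $[-1,0]$ and $[0,1]$ gives the lower bound. The total cost of the curve is

$$Q=\sum_x\Theta\{\eta(x-),\eta(x+)\}+\frac\kappa2\int w^{1-1/(2m)}\,d[\eta]^c. \tag{4.11}$$

**Theorem 4** Assume (A1) to (A4) and put $\zeta=2Q/\{(2q+1)A_0\}$. Then, in probability,

$$\frac{df(\hat\lambda)}{\sqrt n}\to A_0\sqrt\zeta,\qquad \Delta(\hat\lambda)\to A_1\zeta,\qquad T(\hat\lambda)\to2\Phi\Big(\frac{\sqrt{A_2\zeta}}2\Big)-1 .$$

The same limits hold if $L$ replaces $\tilde L$ in (3.9).

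**Remarks**

6. The limits do not depend on the number of knots. With at least one jump, the Laplace approximation underestimates the likelihood by a fixed factor, and the limit of $T$ lies strictly between zero and one.

7. The error does not arise at the jump. The jump forces a bandwidth of order $n^{-1/2}$. Each of the roughly $\sqrt n$ windows in $[0,1]$ then contributes an error of order $n^{-1/2}$.

### 4.2 An Example

For $q=0$ the prior is a first order random walk, and $K(t)=e^{-|t|}/2$, $\kappa=1/2$, $\kappa_3=1/12$. Following Modica & Mortola (1977), we use $\mathrm{KL}+g'^2/2\ge|g'|\sqrt{2\mathrm{KL}}$, with equality when $|g'|=\sqrt{2\mathrm{KL}}$. For $\alpha<\alpha'$ this gives

$$\Theta(\alpha,\alpha')=\int_\alpha^{\alpha'}\sqrt{2\min\{\mathrm{KL}(\alpha,t),\mathrm{KL}(\alpha',t)\}}\,dt .$$

The limit of $\Delta(\hat\lambda)$ becomes

$$\frac{Q}{36\int e^{\eta/2}}\quad\text{for counts},\qquad\frac{Q\int(1+5w)}{36\int\sqrt w}\quad\text{for binary responses}.$$

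Suppose a success probability steps once from $0.1$ to $0.9$. Then $Q\approx1.75$, the limit of $\Delta(\hat\lambda)$ is about $0.23$, and that of $T(\hat\lambda)$ is about $0.41$.

## 5 Conclusion

Under (A1) to (A3), the validity of the Laplace posterior at the estimated smoothing parameter is a property of the curve alone, namely (1.2). Among curves of bounded variation, jumps are the only obstacle. Their effect on the log likelihood is bounded and given by Theorem 4.

The distance $T$ concerns the joint posterior, so our results do not contradict the good pointwise agreement in the simulations of Kauermann et al. (2009). We have treated two canonical links and one covariate. We have also not shown that (iv) implies (i) for curves so rough that $n\Omega(1/k)\ne o(k)$.

## A Technical Details

### A.1 Preliminaries

We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|_r$ for vector norms and $H^m$ for the Sobolev space. Constants $c,C$ do not depend on $n$, $k$ or $h$. In Lemmas 1 to 3 they depend on $\eta$ only through $\sup|\eta|$, and $\eta$ may be constant there.

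A *cell* is an interval between adjacent knots. The supremum $\|f\|_I$ of a spline on a cell $I$ is equivalent to the largest modulus of the $m$ coefficients active on $I$.

Let $P$ and $P_n$ be the law and the empirical law of $(x,y)$. For some $\epsilon_n\to0$, the following event $\mathcal A_n$ has probability tending to one:

$$k|(P_n-P)(g1_I)|+k|(P_n-P)(yg1_I)|\le\epsilon_n \tag{A.12}$$

for all cells $I$ and all $g$ with $|g|\le1$ and Lipschitz constant at most $k$. To see this, note that the rescaled class has finite nets whose sizes do not depend on $k$. Bernstein's inequality bounds the probability of each deviation of fixed size by $Ce^{-cn/k}$, and (A2) permits a union bound.

We work on $\mathcal A_n$ with $n$ large. There, matrices of the form $\mathbf G$ with weights in $[c,C]$ have eigenvalues bounded away from zero and infinity.

Three facts about sequences are needed. Let $1\le\rho\le k$. A *block* is a set $J$ of at least $m+1$ consecutive indices, of length comparable to $\rho$. With $\nabla$ the forward difference,

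$$\rho\max_J\omega_j^2+\sum_{r=1}^{m-1}\rho^{2r}\sum_J(\nabla^r\omega)_j^2\le C\sum_J\{\omega_j^2+\rho^{2m}(\mathbf D\omega)_j^2\}, \tag{A.13}$$

where only differences within $J$ are summed. This discrete Sobolev inequality follows by writing $\omega$ as a polynomial of degree $q$ plus an $m$-fold partial sum of $\mathbf D\omega$, and using equivalence of norms on polynomials.

Second, let $\varphi_j=1/\cosh\{(j-j_0)/(\ell\rho)\}$ with $\ell\ge1$, so that $|\nabla^r\varphi_j|\le C(\ell\rho)^{-r}\varphi_j$. Leibniz' rule, the Cauchy–Schwarz inequality and (A.13) on overlapping blocks give

$$\langle\mathbf D(\varphi\omega),\mathbf D\omega\rangle\ge\sum\varphi_j(\mathbf D\omega)_j^2-\frac C\ell\sum\varphi_j\{(\mathbf D\omega)_j^2+\rho^{-2m}\omega_j^2\}. \tag{A.14}$$

Third, let $S_J$ be the union of the supports of the $B_j$ with $j\in J$. There is a vector $z$ with entries in $[0,1]$, supported within $O(\rho)$ of $J$, such that

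$$f_z=1\text{ on }S_J,\qquad|\mathbf D^T\mathbf Dz|_1\le C\rho^{1-2m}. \tag{A.15}$$

Take a smooth bump of width $O(\rho)$. If it comes near an end of the index range, continue it to that end by the value one.

### A.2 Proof of Theorem 1

**Lemma 1** For $\nu=P$ or $\nu=P_n$ and every $a\ge0$, the function $k\nu\{b(f_\omega)-yf_\omega\}+a^{2m}|\mathbf D\omega|_2^2/2$ has a unique minimizer, and it satisfies $|\omega|_\infty\le C$.

*Proof.* Let $\mu_\pm=b'\{\pm(\sup|\eta|+1)\}$ and $\Psi(t)=\max(\mu_+t,\mu_-t)$. Both $b(t)$ and $tb'(t)$ are at least $\Psi(t)-C$, and $\Psi(t)-b'(\eta)t\ge c|t|$. Since $\Psi$ is Lipschitz and positively homogeneous, (A.12) gives, for every spline and every cell,

$$k\nu[f\{b'(f)-y\}1_I]\ge c\|f\|_I-C. \tag{A.16}$$

The same bound holds for $b(f)-yf$. The criterion is therefore coercive, and it is strictly convex. Its minimizer $f=f_\omega$ satisfies

$$k\nu[\{b'(f)-y\}f_z]+a^{2m}\langle\mathbf Dz,\mathbf D\omega\rangle=0\quad\text{for all }z. \tag{A.17}$$

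Suppose that $\bar\omega=|\omega|_\infty=|\omega_{j_0}|\ge1$, and put $\rho=\max(1,a\bar\omega^{1/(2m)})$.

If $\rho\ge k$, take $z=\omega$ to get $W:=|\omega|_1+a^{2m}|\mathbf D\omega|_2^2\le Ck$. Since $k^{2m}\le a^{2m}\bar\omega$, inequality (A.13) at scale $k$ gives $k\bar\omega^2\le C\bar\omega W$. Hence $\bar\omega\le C$.

If $\rho<k$, partition the indices into blocks. Insert (A.15) in (A.17), and use $b'\ge0$, $y\ge0$ and $a^{2m}\bar\omega\le\rho^{2m}$. This gives

$$k\nu[\{b'(f)+y\}1_{S_J}]\le C\rho. \tag{A.18}$$

Let $\bar\omega_J$ and $\varphi_J$ be the maxima of $|\omega_j|$ and $\varphi_j$ on $J$, and put

$$W=\sum_j\varphi_j\{|\omega_j|+a^{2m}(\mathbf D\omega)_j^2\},\qquad Y=\sum_J\varphi_J\bar\omega_J^2\ge\bar\omega^2 .$$

We have $\rho Y\le C\bar\omega W$, by (A.13) if $\rho>1$ and trivially if $\rho=1$. Since $\sum_J\varphi_J\le C\ell$,

$$\sum_J\varphi_J\bar\omega_J\le(C\ell Y)^{1/2}\le C\ell^{1/2}Y/\bar\omega\le C\ell^{1/2}W.$$

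Now take $z=\varphi\omega$ in (A.17). On a cell $I$ with active index $j$ we have $|f_z-\varphi_jf|\le C(\ell\rho)^{-1}\varphi_j\|f\|_I$. Therefore (A.14), (A.16) and (A.18) yield

$$cW\le C\ell\rho+\frac C\ell\sum_J\varphi_J\bar\omega_J+\frac C\ell W\le C\ell\rho+C\ell^{-1/2}W.$$

For a large fixed $\ell$ we get $W\le C\rho$. Thus $\rho\bar\omega^2\le\rho Y\le C\bar\omega\rho$. ∎

The next lemma is a version of the decay bound of Demko (1977), proved with exponential weights in the manner of Combes & Thomas (1973). Put $R=k/d$.

**Lemma 2** Let $\mathbf G$ be any symmetric matrix of bandwidth $q$ with eigenvalues in $[c,C]$, and let $\mathbf H=\mathbf G+a^{2m}\mathbf D^T\mathbf D$. Then

$$|(\mathbf H^{-1})_{jl}|\le CR^{-1}e^{-c|j-l|/R}.$$

For $1\le a\le k$ the same holds with index set $\mathbb Z$.

*Proof.* Let $\omega=\mathbf H^{-1}e_l$. If $h\le1$, then $R=\max(1,a)$, and we take $\varphi$ centred at $j$ with $\rho=R$ and $\ell$ large. If $h>1$, then $R=k\le a$, and we take $\varphi\equiv1$. Conjugation by $\varphi^{1/2}$ changes $\mathbf G$ by $O(1/\ell)$ in norm. So (A.13) and (A.14) give

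$$R\max_i\varphi_i\omega_i^2\le C\sum_i\varphi_i\{\omega_i^2+a^{2m}(\mathbf D\omega)_i^2\}\le C\langle\varphi\omega,\mathbf H\omega\rangle=C\varphi_l\omega_l .$$

Hence $|\omega_j|\le\max_i\varphi_i^{1/2}|\omega_i|\le C\varphi_l^{1/2}/R$. ∎

The two lemmas give the upper bounds in (2.6). For $h\le1$, the vector in (A.15) with $\rho=R$ has $z^T\mathbf Hz\le CR$. Therefore

$$V(x,x)=\frac kn\sup_z\frac{f_z(x)^2}{z^T\mathbf Hz}\ge c\frac dn. \tag{A.19}$$

Since $df=\sum_i\hat b_{2i}V_{ii}$, and $df\ge m$ for all $h$, Theorem 1 follows. We also record that $\sum_j|V_{ij}|\le C$. ∎

### A.3 The Approximation Bias

Let $f^\circ=f_{\omega^\circ}$ be the minimizer in Lemma 1 for $\nu=P$. Define

$$\mathcal E_{h,k}=\int_0^1\mathrm{KL}(\eta,f^\circ)+\frac{a^{2m}}{2k}|\mathbf D\omega^\circ|_2^2,\qquad\mathcal E_h=\inf_{g\in H^m}\Big\{\int_0^1\mathrm{KL}(\eta,g)+\frac{h^{2m}}2\|g^{(m)}\|^2\Big\}.$$

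Both are nondecreasing in $h$. For bounded arguments, $\mathrm{KL}(\alpha,t)$ is comparable to $(t-\alpha)^2$.

**Lemma 3** For $h\le1$ the infimum $\mathcal E_h$ may be restricted to $\sup|g|\le C$. Moreover,

$$\mathcal E_h\le C\Omega(h),\qquad|\mathcal E_{h,k}-\mathcal E_h|\le C\Omega(h)/a\quad\text{if }a\ge1, \tag{A.20}$$

$$\Omega(h)^{1/2}\le Ch\Big(1+\int_h^1\mathcal E_t^{1/2}t^{-2}dt\Big). \tag{A.21}$$

*Proof.* Reflect $\eta$ at $0$ and $1$ and mollify at scale $h$. The result $\eta_h$ is bounded by $\sup|\eta|$ and satisfies $\|\eta_h-\eta\|+h^m\|\eta_h^{(m)}\|\le C\Omega(h)^{1/2}$. This gives the first bound.

On intervals of length about $h$, apply the usual interpolation inequality to $g$ minus the local mean of $\eta$. Summing over the intervals gives

$$h\|g'\|\le C\{\Omega(h)^{1/2}+\|g-\eta\|+h^m\|g^{(m)}\|\}. \tag{A.22}$$

*From functions to splines.* Given $g$, put $z_j=g(j/p)$. Then $\sup|f_z|\le\sup|g|$ and $\|f_z-g\|\le C\|g'\|/k$. Write each $m$-th difference as an integral of $g^{(m)}$ against a B-spline. Jensen's inequality then gives $k^{2m-1}|\mathbf Dz|_2^2\le\|g^{(m)}\|^2$, so the penalty does not increase. If $g$ is bounded by $C$ and has cost $O\{\Omega(h)\}$, then by (A.22) the total cost increases by at most $C\Omega(h)/a$.

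*From splines to functions.* Continue $f^\circ$ beyond $1$ by its last polynomial piece, and put $g(x)=k\int_x^{x+1/k}f^\circ$. Then $g$ is bounded by Lemma 1, and $\|g^{(m)}\|^2=k^{2m-1}|\mathbf D\omega^\circ|_2^2$. Since $g'=k\sum_j(\nabla\omega^\circ)_jB_j$, we have $\|g-f^\circ\|\le C\|g'\|/k$. For $a$ above a constant, (A.22) now gives $\|g-f^\circ\|\le C\Omega(h)^{1/2}/a$. The cost again increases by at most $C\Omega(h)/a$.

Apply the two constructions in turn to an arbitrary $g\in H^m$ and let $k\to\infty$. This shows that competitors bounded by $C$ suffice. The second bound in (A.20) follows, since for bounded $a$ both terms are $O\{\Omega(h)\}$.

Finally, the $L^2$ modulus of smoothness of $\eta$ of order $m$ at $t$ is at most $2^m\|\eta-g\|+t^m\|g^{(m)}\|$ for every $g$. It is hence at most $C\mathcal E_t^{1/2}$. Inserting this in Marchaud's inequality (DeVore & Lorentz, 1993, Chapter 2, Section 8) gives (A.21). ∎

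Let $S=k(P_n-P)[\{y-b'(f^\circ)\}B^T]$. Subtracting the two versions of (A.17) gives $\bar{\mathbf H}(\hat\omega-\omega^\circ)=S$, where $\bar{\mathbf H}$ has the form (2.5) with weights in $[c,C]$. By (A.12), $|S|_\infty=o(1)$. By Lemma 2, the absolute row sums of $\bar{\mathbf H}^{-1}$ are bounded. Hence, uniformly in $h\ge0$,

$$\sup|\hat\eta-f^\circ|=o(1),\qquad\|f^\circ-\eta\|^2\le C\mathcal E_{h,k}\le C\Omega(1/d). \tag{A.23}$$

The last bound uses monotonicity for $h<1/k$ and a constant competitor for $h>1$. In particular, $\|\hat\eta-\eta\|\to0$ when $d\to\infty$.

### A.4 Proof of Theorem 2

The following lemma is in the spirit of the second order Poincaré inequalities of Chatterjee (2009). The standard Gaussian inequalities used in this section can be found in Ledoux (2001).

**Lemma 4** Let $\xi\sim N(0,\mathbf I)$. Let $F$ be twice continuously differentiable, with Hessian bounded by $\delta\le1/2$ in operator norm. Then $\psi(t)=\log\mathrm Ee^{tF(\xi)}$ satisfies, for $|t|\le1$,

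$$|\psi(t)-t\mathrm EF-t^2\mathrm{Var}(F)/2|\le C\delta\,\mathrm E|\mathrm{grad}\,F|_2^2 .$$

*Proof.* Let $X=\mathrm{grad}\,F$ and $\alpha^2=\mathrm E|X|_2^2$, and put $Y(z)=\int_0^1\mathrm EX(sz+\sqrt{1-s^2}\,\xi)\,ds$. Both fields are $\delta$-Lipschitz, and $\mathrm E|Y|_2^2\le\alpha^2$. The Gaussian covariance identity $\mathrm{Cov}(F,g)=\mathrm E\langle Y,\mathrm{grad}\,g\rangle$ gives

$$\mathrm{Var}(F)=\mathrm E\langle X,Y\rangle,\qquad\psi'(t)=\mathrm EF+t\,\mathrm E_t\langle X,Y\rangle,$$

where $\mathrm E_t$ refers to the law tilted by $e^{tF}$.

Let $W$ be the quadratic Wasserstein distance between the two laws. Talagrand's transport inequality and the logarithmic Sobolev inequality give $W^2\le t^2\mathrm E_t|X|_2^2\le(\alpha+\delta W)^2$. So $W\le2\alpha$. An optimal coupling then shows

$$|\mathrm E_t\langle X,Y\rangle-\mathrm E\langle X,Y\rangle|\le\delta W(2\alpha+\delta W)\le6\delta\alpha^2 .$$

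Integration in $t$ completes the proof. ∎

All statements of the theorem are uniform. It therefore suffices to argue along arbitrary sequences of data in $\mathcal A_n$ and of values of $\lambda$.

Put $U_i=f(x_i)-\hat\eta(x_i)$. Under $N_\lambda$ these variables are centred normal with covariances $V_{ij}$. By Isserlis' formula, $v$ is the variance of $F_3=-\sum_i\hat b_{3i}U_i^3/6$.

*Part (b).* The upper bound follows from (2.6) and $\sum_j|V_{ij}|\le C$. The matrix $(V_{ij}^3)$ is positive semidefinite. So for every $z$, by the Cauchy–Schwarz inequality,

$$4v\ge\mathrm{Var}\Big(\sum_i\hat b_{3i}V_{ii}U_i\Big)\ge\frac{\{\sum_i\hat b_{3i}V_{ii}f_z(x_i)\}^2}{(n/k)z^T\mathbf Hz}.$$

Take $z_j=g(j/p)$ for a fixed smooth $g$. The denominator is then $O(n)$. By (2.6), (A.12), (A.19) and (A.23), the sum in the numerator is at least

$$d\Big[\int\{c(gb_3)_+-C(gb_3)_-\}+o(1)\Big].$$

Since $\|b_3\|>0$ under (A1), the integral is positive when $g$ is close enough to $b_3$ in $L^2$. This proves (b).

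*Part (a).* The density of $\Pi_\lambda$ with respect to $N_\lambda$ is proportional to $\exp\{-\sum_ir_i(U_i)\}$, with normalizing constant $e^\Delta$. Here $r_i$ is the remainder of the second order Taylor expansion of $b$ at $\hat\eta(x_i)$.

Let $\delta=(k\log n/n)^{1/4}$. Let $\tilde r_i$ agree with $r_i$ on $[-\delta,\delta]$, and continue it on each side with constant second derivative. Then

$$|\tilde r_i''|\le C\delta,\qquad|\tilde r_i'(t)|\le C\min(t^2,\delta|t|).$$

Consider $F=-\sum_i\tilde r_i(U_i)$ in coordinates in which $N_\lambda$ is standard normal. The matrix $(V_{ij})$ has bounded norm. Hence the Hessian of $F$ is $O(\delta)$, and

$$\mathrm E|\mathrm{grad}\,F|_2^2\le C\sum_i\mathrm EU_i^4\le Cd^2/n.$$

Since $\delta^2/V_{ii}\ge c\delta^{-2}\log n$, the probability of $|U_i|>\delta$ is smaller than any power of $1/n$. Taylor's formula and the Poincaré inequality therefore give

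$$\mathrm EF=-\frac18\sum_i\hat b_{4i}V_{ii}^2+O\{n(d/n)^{5/2}\},\qquad\mathrm{Var}(F-F_3)=O\{n(d/n)^3\}.$$

By Lemma 4,

$$\psi(t)=t(\varepsilon_0-v/2)+t^2v/2+o(d^2/n),\qquad|t|\le1. \tag{A.24}$$

We next remove the truncation. Let $\tilde\Pi$ be $N_\lambda$ tilted by $e^F$. Its negative log density has Hessian at least $\mathbf I/2$. So under $\tilde\Pi$ each $U_i$ is sub-Gaussian about its mean, with variance factor $2V_{ii}$. Integration by parts gives $\tilde{\mathrm E}U_i=-\sum_jV_{ij}\tilde{\mathrm E}\tilde r_j'(U_j)$, whence

$$\max_i|\tilde{\mathrm E}U_i|\le C\delta\Big(\max_i|\tilde{\mathrm E}U_i|+\sqrt{d/n}\Big).$$

It follows that $\tilde\Pi(\max_i|U_i|\le C\delta^2)\to1$.

Take $\hat\theta$ as the origin and let $\mathcal C=\{\max_i|U_i|\le\delta\}$. On $\mathcal C$ the densities of $\tilde\Pi$ and $\Pi_\lambda$ are proportional, so $\Pi_\lambda(C\delta\,\mathcal C)/\Pi_\lambda(\mathcal C)\to1$. We now use the following theorem of Latała (1998).

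> For each $\pi_0<1$ there is a constant $C(\pi_0)$ such that $\Pi(t\mathcal C)\le C(\pi_0)\,t\,\Pi(\mathcal C)$ for $0\le t\le1$, whenever $\Pi$ is a log-concave probability measure and $\mathcal C$ is a symmetric convex set with $\Pi(\mathcal C)\le\pi_0$.

As $\Pi_\lambda$ is log-concave and $\delta\to0$, this forces $\Pi_\lambda(\mathcal C)\to1$. Consequently the total variation distance between $\tilde\Pi$ and $\Pi_\lambda$ tends to zero, and $\Delta=\psi(1)+o(1)$. With (A.24) this is the expansion of $\Delta$.

For $T$ we pass to subsequences. Suppose first that $d^2/n$ is bounded and $v\to v_\infty$. By (A.24) and convergence of moment generating functions, $F-\psi(1)$ tends in law to $N(-v_\infty/2,v_\infty)$ under $N_\lambda$. Hence

$$T=\mathrm E\big(1-e^{F-\psi(1)}\big)_++o(1)\to2\Phi(\sqrt{v_\infty}/2)-1 .$$

If $d^2/n\to\infty$, the Hellinger affinity of $\tilde\Pi$ and $N_\lambda$ is

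$$e^{\psi(1/2)-\psi(1)/2}=e^{-v/8+o(d^2/n)}.$$

This tends to zero by (b), so $T\to1$. Part (a) follows.

*Part (c).* Let $K_w(t)=w^{1/(2m)-1}K(w^{1/(2m)}t)$, which has Fourier transform $1/(w+\xi^{2m})$.

**Lemma 5** Build $\mathbf G$ and $V$ with weights $\hat w=b''(f)$, where $f$ is a uniformly bounded sequence of splines with $\|f-\eta\|\to0$. If $n^{1/4}\le d=o(k)$, then

$$\int_0^1\sup_{x'}\big|nhV(x,x')-K_{w(x)}\{(x'-x)/h\}\big|\,dx\to0 .$$

*Proof.* Here $R=a\to\infty$, and the integrand is bounded. Fix $x$ at distance at least $d^{-1/2}$ from the boundary, and an index $j$ active at $x$. On $\mathbb Z$, column $j$ of the inverse of $w(x)\mathbf I+a^{2m}\mathbf D^T\mathbf D$ is given by

$$az_l=\frac1{2\pi}\int_{-\pi a}^{\pi a}\frac{e^{i\xi(l-j)/a}\,d\xi}{w(x)+[2a\sin\{\xi/(2a)\}]^{2m}}=K_{w(x)}\Big(\frac{l-j}a\Big)+o(1).$$

The remainder is uniform in $l$ and $x$, by dominated convergence. Lemma 2 gives $a|z_l|\le Ce^{-c|l-j|/a}$. The two facts together imply $|\nabla z|_1\to0$.

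Restrict $z$ to $\{1,\dots,p\}$. The boundary entries of $\mathbf Hz-e_j$ are $O(a^{2m}e^{-c\sqrt d})=o(1)$. The other entries are those of $\{\mathbf G-w(x)\mathbf I\}z$. Row $l$ of the band matrix $\mathbf G$ sums to $k\int\hat wB_l+o(1)$. By Lemma 2,

$$a|z-\mathbf H^{-1}e_j|_\infty\le C|\mathbf Hz-e_j|_1\le o(1)+\frac Ch\int|\hat w(x')-w(x)|e^{-c|x'-x|/h}dx' .$$

The last term has integral $o(1)$ in $x$, because $\hat w\to w$ in $L^1$ and translation is continuous in $L^1$. The claim follows from $nhV(x,x')=aB(x)\mathbf H^{-1}B(x')^T$. ∎

In each argument, $V$ is a polynomial of degree $q$ on every cell. By (2.6) and (A.12), we may therefore replace the sums in $h\,df$, $nh^2\varepsilon_0$ and $nh^2v$ by integrals, one variable at a time, with error $o(1)$.

In the double integrals substitute $x'=x+ht$. The integrands are dominated by $Ce^{-c|t|}$. For each $t$ they converge in measure in $x$, by Lemma 5, (A.23) and continuity of translation. Finally,

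$$K_w(0)=\kappa w^{1/(2m)-1},\qquad\int K_w=\frac1w,\qquad\int K_w^3=\kappa_3w^{1/m-3}.$$

This yields the limits $A_0$, $A_1$ and $A_2$. ∎

### A.5 Proof of Theorem 3

Let $\nu_1,\dots,\nu_{k-1}$ be the positive eigenvalues of $\mathbf G^{-1}\mathbf D^T\mathbf D$, and put $s_j=1/(1+a^{2m}\nu_j)$. Thus $df=m+\sum_js_j$. Define

$$M(h)=l_p(\hat\theta,\lambda)-l(\eta),\qquad\Lambda(h)=-\sum_j\log(1-s_j)\ge0,\qquad\Gamma=M-\Lambda/2 .$$

The function $M$ is nonincreasing. We have

$$|\mathbf H|=a^{2m(k-1)}e^{\Lambda}\,|\mathbf G|\prod_j\nu_j .$$

Let the columns of $\mathbf N$ be an orthonormal basis of the null space of $\mathbf D$. Letting $a\to\infty$ with $\mathbf G$ fixed shows that $|\mathbf G|\prod_j\nu_j$ equals $|\mathbf N^T\mathbf G\mathbf N|$ times a number depending only on $k$ and $m$. This determinant of order $m$ lies in $[c,C]$. Hence, uniformly in $h$,

$$\log\tilde L(\lambda)=\Gamma(h)+O(1)+\text{a term free of }h. \tag{A.25}$$

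**Lemma 6** Under (A1) to (A3) the following hold.

(a) For deterministic $h\le n^{-1/4}$, we have $M(h)=-n\mathcal E_{h,k}+df/2+o_p(d+\sqrt n)$.

(b) With probability tending to one, $\Gamma(h)\le-cd$ for all $h\le n^{-1/4}$.

(c) On $\mathcal A_n$, we have $\Lambda(h)\le C/h$ for $1/k\le h\le1$. Moreover, $h\Lambda(h)\to2mA_0$ uniformly for $h\sqrt n$ in compact subsets of $(0,\infty)$.

*Proof.* (a) Let $\mathbf G_\eta=k\int wB^TB$, with corresponding $\mathbf H_\eta$ and $df_\eta$. Let $\mathbf H^\circ$ be defined likewise with weight $b''(f^\circ)$. By (A.12) and (A.23), the absolute entries of $\mathbf G-\mathbf G_\eta$ sum to $o(k)$. Lemma 2 then gives, uniformly in $h\le n^{-1/4}$,

$$df-df_\eta=\mathrm{tr}\{\mathbf H^{-1}(\mathbf G-\mathbf G_\eta)(\mathbf I-\mathbf H_\eta^{-1}\mathbf G_\eta)\}=o(d).$$

Between $\omega^\circ$ and $\hat\omega$, the negative Hessian of $(k/n)l_p$ is $\{1+o(1)\}\mathbf H^\circ$ as a quadratic form, again by (A.12) and (A.23). Therefore $M=M_1+\{1+o(1)\}M_2/2$, where

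$$M_1=l(f^\circ)-l(\eta)-\frac{na^{2m}}{2k}|\mathbf D\omega^\circ|_2^2,\qquad M_2=\frac nkS^T(\mathbf H^\circ)^{-1}S .$$

The term $M_1$ has mean $-n\mathcal E_{h,k}$ and variance at most $Cn\|f^\circ-\eta\|^2=o(n)$.

Next, $\boldsymbol\Sigma=k\,\mathrm{Cov}[\{y-b'(f^\circ)\}B^T]$ satisfies

$$\mathbf G_\eta\le\boldsymbol\Sigma\le\mathbf G_\eta+k\int\{b'(\eta)-b'(f^\circ)\}^2B^TB.$$

As above, this gives $\mathrm EM_2=\mathrm{tr}\{(\mathbf H^\circ)^{-1}\boldsymbol\Sigma\}=df_\eta+o(d)$. Expand $M_2$ as a double sum over observations. The off-diagonal terms have variance at most $2\,\mathrm{tr}[\{(\mathbf H^\circ)^{-1}\boldsymbol\Sigma\}^2]\le Cd$. By Lemma 2, the diagonal terms have variance at most $Ck^2/(nR^2)\le Cd$. This proves (a), including the case $h=0$.

(b) Fix $\epsilon>0$. Consider the grid formed by $0$ and the points $\epsilon(1+\epsilon)^j/k\le n^{-1/4}$, $j\ge0$. It has $O(\log n)$ points. Since $\mathrm Ee^{M_1}\le1$, we have $M_1\le\log n$ on the whole grid with probability tending to one. By Chebyshev's inequality and $d\ge n^{1/4}$, the same is true of $M_2\le df_\eta+\epsilon d$.

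Moving from $h$ down to the nearest grid point does not decrease $M$, and multiplies $df_\eta$ by at most $1+C\epsilon$. Hence $M\le df/2+C\epsilon d$ for all $h\le n^{-1/4}$.

On the other hand, there are $cd$ vectors as in (A.15) with $\rho=R$ whose supports are more than $m$ apart. On their span, $z^T\mathbf Gz\ge c\,z^T\mathbf Hz$. So at least $cd-m$ of the $s_j$ exceed a positive constant, and

$$\Lambda\ge\sum_j(s_j+s_j^2/2)\ge df+cd-C.$$

Choosing $\epsilon$ small gives (b).

(c) Keep $\mathbf G$ at its value for $h$, and put $e(t)=\sum_j\{1+(kt)^{2m}\nu_j\}^{-1}$. Then

$$\Lambda(h)=2m\int_h^\infty e(t)\frac{dt}t.$$

Lemma 2 gives $e(t)\le C/t$ for $1/k\le t\le1$. The partial sum representation used for (A.13) gives $k^{2m}\nu_j\ge c$, so $e(t)\le Ct^{-2m}e(1)$ for $t\ge1$. This proves the bound. If $h$ is of order $n^{-1/2}$ and $t/h$ is bounded, Lemma 5 gives $t\,e(t)\to A_0$. Dominated convergence finishes the proof. ∎

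Take a deterministic $h\in[1/k,n^{-1/4}]$. Lemma 6 and (A.20) give

$$\Gamma(h)\ge-C\{n\Omega(h)+1/h\}-o_p(\sqrt n)$$

with probability tending to one. Also $\Gamma(\hat h)\ge\Gamma(h)-O(1)$, by (A.25). Either $\hat d\le n^{1/4}$ or Lemma 6(b) applies at $\hat h$. In both cases

$$\hat d\le C\{n\Omega(h)+1/h\}+o_p(\sqrt n). \tag{A.26}$$

*(i) implies (ii).* Take $h=s/\sqrt n$ in (A.26) and let $s\to\infty$. Recall that $df$ and $d$ are comparable.

*(ii) implies (i).* Fix $s\ge1$ and put $h=s/\sqrt n$. With probability tending to one, $\hat h\ge2h$. Then

$$M(2h)\ge M(\hat h)\ge\Gamma(\hat h)\ge M(h)-C/h .$$

Lemma 6(a) turns this into the deterministic bound

$$\mathcal E_{2h,k}-\mathcal E_{h,k}\le Cs^{-2}h+o(h).$$

By (A3), $kh\ge h^{-2\gamma}$. So (A.20) gives, for all large $n$,

$$\mathcal E_{2h}-\mathcal E_h\le Cs^{-2}h+Ch^{2\gamma}\Omega(h),$$

with $C$ independent of $s$. Take $n=4^j$ and sum over the resulting dyadic bandwidths, using $\mathcal E_{0+}=0$. As $\mathcal E_t$ is monotone and $s$ is arbitrary,

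$$\mathcal E_t\le o(t)+Ct^{2\gamma}\Omega(t),\qquad t\to0. \tag{A.27}$$

If $\Omega(t)=O(t^\alpha)$, then (A.27) and (A.21) give $\Omega(t)=O(t^{\min(1,\alpha+2\gamma)})$. Starting from $\alpha=0$, finitely many steps lead to $\Omega(t)=O(t)$. Now (A.27) gives $\mathcal E_t=o(t)$, and (A.21) gives (i).

*The remaining implications.* By Theorem 2(a) and (b), statement (ii) is equivalent to (iii) and implies (iv).

Suppose that $n\Omega(1/k)=o(k)$. Take $h=s/k$ in (A.26), use $\Omega(s/k)\le(s+1)^2\Omega(1/k)$, and let $s\to\infty$. This gives $\hat d=o_p(k)$. By Theorem 2,

$$\Delta(\hat\lambda)=\{A_1+o_p(1)\}\hat d^2/n+o_p(1).$$

Since $A_1>0$, statement (iv) implies (ii).

Finally, replacing $\tilde L$ by $L$ adds $\Delta=O(1+d^2/n)$ to the criterion. This is $o(d)$ for $h\le n^{-1/4}$, and it is $O(1)$ for $h\ge s/\sqrt n$ with $s$ fixed. Neither the comparisons above nor those in the next section are affected. ∎

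### A.6 Proof of Theorem 4

**Lemma 7** Under (A4), $\mathcal E_h/h\to Q$ as $h\to0$.

*Proof.* For an interval $I$, let $\mathcal E_h(\eta,I)$ and $\Omega(h;\eta,I)$ be defined as before with $I$ in place of $[0,1]$. Lemma 3 applies after rescaling. By (A4), $\limsup\Omega(h;\eta,I)/h\le[\eta](\bar I)$.

*Step 1: additivity.* For non-overlapping intervals, restriction gives $\mathcal E_h\ge\sum_I\mathcal E_h(\eta,I)$. For a finite cover by relatively open intervals we claim

$$\mathcal E_h\le\sum_I\mathcal E_h(\eta,I)+o(h).$$

Take bounded near minimizers $g_I$ and a smooth partition of unity $\chi_I$, and put $g=\sum_I\chi_Ig_I$. The derivatives of $\sum_I\chi_I$ vanish, so

$$g^{(m)}-\sum_I\chi_Ig_I^{(m)}=\sum_I\sum_{r=1}^m\binom mr\chi_I^{(r)}(g_I-\eta_h)^{(m-r)} .$$

By interpolation, $h^r\|(g_I-\eta_h)^{(r)}\|=O(h^{1/2})$ on $I$ for $r\le m$. Thus $h^m$ times the right hand side has norm $O(h^{3/2})$. Convexity of the cost proves the claim.

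*Step 2: a jump.* Let $\eta$ jump at $x_0$, and let $I=(x_0-\delta,x_0+\delta)$. Write $\eta=\sigma+r$, where $\sigma$ is the step from $\eta(x_0-)$ to $\eta(x_0+)$. By scaling, $\mathcal E_h(\sigma,I)/h$ is the infimum (4.10) taken over $[-\delta/h,\delta/h]$. It increases to $\Theta$, by weak compactness of the bounded near minimizers on compact intervals and lower semicontinuity.

The ratio $\mathrm{KL}(\alpha,t)/(t-\alpha)^2$ is smooth and positive. Add the mollification $r_h$ to a bounded competitor for $\sigma$. Minkowski's inequality gives

$$\mathcal E_h(\eta,I)^{1/2}\le\big(1+C\|r\|_{L^\infty(I)}\big)\big\{\mathcal E_h(\sigma,I)^{1/2}+C\Omega(h;r,I)^{1/2}\big\}.$$

The same holds with $\eta$ and $\sigma$ interchanged.

The increments of $r$ and $\eta$ at lag $t$ differ only on $(x_0-t,x_0)$, where those of $r$ tend to zero uniformly. Hence $\limsup\Omega(h;r,I)/h\le[\eta](\bar I\setminus\{x_0\})$. This bound and $\|r\|_{L^\infty(I)}$ vanish as $\delta\to0$. So both the upper and the lower limit of $\mathcal E_h(\eta,I)/h$ tend to $\Theta\{\eta(x_0-),\eta(x_0+)\}$ as $\delta\to0$.

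*Step 3: small oscillation.* Suppose that $|\eta-\alpha|\le3\epsilon$ almost everywhere on $I$, that $[\eta](\bar I)\le3\epsilon^2$, and that the endpoints of $I$ are not atoms. Put $w_0=b''(\alpha)$. Let $\mathcal E_h^*(I)$ be the infimum with $\mathrm{KL}(\eta,g)$ replaced by $w_0(g-\eta)^2/2$.

Near minimizers of either problem satisfy $\|g-\eta\|^2+h^{2m}\|g^{(m)}\|^2\le C\epsilon^2h$ on $I$. Sobolev's inequality on windows of length $h$ then gives $|g-\alpha|\le C\epsilon$. Therefore

$$\mathcal E_h(\eta,I)=\{1+O(\epsilon)\}\mathcal E_h^*(I).$$

Let $0\le\chi\le1$ be smooth with compact support, and put $r=\chi\eta$. By Fourier transformation, the quadratic problem for $r$ on the whole line has the value

$$\frac{w_0^2}4\int K_{w_0}(t)\,\|r(\cdot+ht)-r\|^2dt .$$

The ratio $\|r(\cdot+t)-r\|^2/|t|$ is bounded and tends to $\int\chi^2d[\eta]$ as $t\to0$. Moreover,

$$\int|t|K(t)\,dt=\frac2\pi\int_0^\infty\frac{\xi^{2m-2}}{1+\xi^{2m}}d\xi=2\kappa.$$

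The value divided by $h$ thus converges to $(\kappa/2)w_0^{1-1/(2m)}\int\chi^2d[\eta]$.

If $\chi=1$ on $I$, this value bounds $\mathcal E_h^*(I)$ from above. If $\chi$ is supported inside $I$, multiplying a near minimizer by $\chi$ shows that it is at most $\mathcal E^*_h(I)+o(h)$. Letting $\chi$ approach $1_I$ from either side gives

$$\mathcal E_h^*(I)/h\to\frac\kappa2w_0^{1-1/(2m)}[\eta](I).$$

*Step 4: summation.* Surround each of the finitely many jumps larger than $\epsilon$ by an interval as in Step 2, with endpoints that are not atoms. By compactness, the rest of $[0,1]$ can be divided into finitely many intervals which satisfy the conditions of Step 3, even after a slight enlargement.

Use Step 1 with the partition for the lower bound and with the enlarged intervals for the upper bound. Let the enlargement, then $\delta$, and then $\epsilon$ tend to zero. The contribution of the jumps of size at most $\epsilon$ vanishes, because the squared jumps are summable. Both bounds tend to (4.11). ∎

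If $Q=0$, then $[\eta]=0$ and Theorem 4 follows from Theorem 3. Let $Q>0$. For fixed $s>0$, combine Lemma 7, (A.20), Lemma 6(a) and Theorem 2(c) to obtain

$$n^{-1/2}M(s/\sqrt n)\to-Qs+\frac{A_0}{2s}$$

in probability. The convergence is locally uniform in $s$, because $M$ is monotone and the limit is continuous. With Lemma 6(c),

$$n^{-1/2}\Gamma(s/\sqrt n)\to-Qs-\frac{(2m-1)A_0}{2s} \tag{A.28}$$

locally uniformly in probability.

For $s\le s_0$, the left hand side is at most $-c/s_0$, by Lemma 6(b). For $s\ge s_1$, it is at most

$$n^{-1/2}M(s_1/\sqrt n)=-Qs_1+\frac{A_0}{2s_1}+o_p(1).$$

Taking $s_0$ small and $s_1$ large therefore confines $\hat h\sqrt n$ to $[s_0,s_1]$ with probability tending to one.

The limit in (A.28) has its unique maximum at $s^{-2}=2Q/\{(2m-1)A_0\}=\zeta$. Hence $1/(n\hat h^2)\to\zeta$ in probability. The three limits now follow from parts (a) and (c) of Theorem 2. ∎

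## References

de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Mathematics of Computation* **30**, 765–771.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* **143**, 1–40.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* **34**, 251–270.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis* **14**, 616–619.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Berlin: Springer.

Eilers, P. and Marx, B. (1996). Flexible smoothing with B-splines and penalties. *Statistical Science* **11**, 89–121.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

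Katsevich, A. (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Katsevich, A. and Spokoiny, V. (2025). A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

Kauermann, G., Krivobokova, T., and Fahrmeir, L. (2009). Some asymptotic results on generalized penalized spline smoothing. *Journal of the Royal Statistical Society, Series B* **71**, 487–503. Section and remark numbers refer to the version of 20 March 2008.

Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. *Journal of the Royal Statistical Society, Series B* **75**, 725–741.

Latała, R. (1998). On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publications **34**, 123–127.

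Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Providence: American Mathematical Society.

Li, Y. and Ruppert, D. (2008). On the asymptotics of penalized splines. *Biometrika* **95**, 415–436.

Modica, L. and Mortola, S. (1977). Un esempio di Γ-convergenza. *Bollettino della Unione Matematica Italiana B* **14**, 285–299.

Naslidnyk, M., Kanagawa, M., Karvonen, T., and Mahsereci, M. (2023). Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. arXiv:2307.07466.

Ogden, H. (2021). On the error in Laplace approximations of high-dimensional integrals. *Stat* **10**, e380.

Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Annals of Statistics* **45**, 833–865.

Russo, F. and Vallois, P. (1995). The generalized covariation process and Itô formula. *Stochastic Processes and their Applications* **59**, 81–104.

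Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Analysis* **12**, 219–238.

Shun, Z. and McCullagh, P. (1995). Laplace approximation of high dimensional integrals. *Journal of the Royal Statistical Society, Series B* **57**, 749–760.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics* **12**, 898–916.

Spokoiny, V. (2023). Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. *SIAM/ASA Journal on Uncertainty Quantification* **11**, 1044–1068.

Szabó, B., van der Vaart, A. W., and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics* **7**, 991–1018.

Wiener, N. (1924). The quadratic variation of a function and its Fourier coefficients. *Journal of Mathematics and Physics* **3**, 72–94.

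Wood, S. N. (2011). Fast stable restricted maximum likelihood and marginal likelihood estimation of semiparametric generalized linear models. *Journal of the Royal Statistical Society, Series B* **73**, 3–36.

Wood, S. N., Pya, N., and Säfken, B. (2016). Smoothing parameter and model selection for general smooth models. *Journal of the American Statistical Association* **111**, 1548–1563.
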